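# Sharp Limits of Kernel-based Feature Screening for Heteroscedastic High-dimensional Response Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how far the choice of kernel can improve kernel correlation screening when $m$ Gaussian responses share a random scale factor. The predictors are balanced and binary. An active predictor changes the density of the log scale by a function of $L^2$ norm at least $\rho$, lying in a Sobolev ball of smoothness $\beta$ and radius $B$. Suppose that $L$ of $p$ predictors are retained from $n$ observations, and that $\ell=\log(p/L)$ diverges at most like a power of $n$ less than one. We show that the sure screening boundary for translation-invariant kernels is $\rho=B[\pi/\{2\log(n/\ell)\}]^\beta$ for every $m$. The constant is sharp, and the distance kernel attains it. The lower bound covers nonrandom kernels whose sample kernel variance is not of smaller order than its population value. When $m/\log n\to\infty$, it also covers all mixtures of Gaussian, Laplacian and linear kernels tuned on the responses. If $m$ grows at least like a power of $n$, the Gaussian kernel with a nonrandom or median bandwidth has no uniform rate at all. For one active predictor and $m=n^{o(1)}$, we also find the exact minimax boundary over all procedures. A kernel on the log norm attains it, and it agrees with the first boundary if and only if $m=o(\log n)$.

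**Key words and phrases:** Distance correlation, feature screening, high-dimensional response, minimax lower bound, scale mixture, translation-invariant kernel.

## 1. Introduction

A genetic variant can act on the overall variability of many traits without moving their means. When hundreds of responses share one scale factor, that factor can be read off accurately for each subject. One therefore expects such a variant to become easier to find as responses are added.

Marginal screening goes back to Fan and Lv (2008). Model-free versions rank predictors by distance correlation (Li, Zhong and Zhu, 2012) or by kernel dependence (Balasubramanian, Sriperumbudur and Lebanon, 2013). For high-dimensional responses, Shi et al. (2023) proposed KC-SIS, which ranks predictors by kernel correlation. Their theory assumes that every active kernel correlation is at least of order $n^{-\tau}$. They recommend the Gaussian kernel as a default and composite kernels as protection against unknown association patterns. Their simulations include 300 responses whose errors share a lognormal scale. Since the signal condition depends on the kernel, it leaves open which associations a well-chosen kernel can find.

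In fixed dimension, Gaussian kernel tests with tuned bandwidths are rate optimal against Sobolev alternatives (Li and Yuan, 2019; Albert et al., 2022). In high dimension, Ramdas et al. (2015) observed a loss of power. Zhu et al. (2020) and Yan and Zhang (2023) showed that smooth isotropic kernels detect only low-order moments, while Han and Shen (2021) proved their optimality for jointly Gaussian data. These high-dimensional limit theorems rely on concentration of interpoint distances, which a random scale factor destroys. Other negative results concern subset selection by maximal kernel dependence (Liu and Ruan, 2024) and estimation of the coefficient itself (Cribeiro-Ramallo, Kalinke and Szabó, 2026). To our knowledge, the limit of optimizing over translation-invariant kernels has not been determined for a common-scale model.

We determine it for smooth scale effects of balanced binary predictors. First, we find the exact exponential order of the largest kernel correlation that a translation-invariant kernel can guarantee. Second, for two broad classes of such kernels, we obtain a sure screening boundary with a sharp constant. It is logarithmic in $n$ and does not depend on the number $m$ of responses. Third, we show that the Gaussian kernel with a nonrandom or median bandwidth has no uniform rate when $m$ grows polynomially. Fourth, we find the minimax boundary over all procedures for one active predictor and $m=n^{o(1)}$. Comparing the boundaries shows that these kernels, applied to any number of responses, do no better to first order than the best procedure applied to one response.

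Several ingredients are borrowed. The exponential ill-posedness of the Laplace transform and its Mellin analysis are classical (McWhirter and Pike, 1978; Epstein and Schotland, 2008). For fixed $m$, logarithmic rates are familiar from volatility deconvolution (van Es, Spreij and van Zanten, 2003) and from testing under supersmooth noise (Butucea, 2007). Eldan and Shamir (2016) used oscillating radial functions as hard instances for neural networks. The new point is that translation-invariant kernels keep paying the full deconvolution price when the scale is observed almost without noise.

Section 2 introduces the model and treats the population coefficient. Section 3 gives the screening boundaries, and Section 4 concludes. All proofs are in the Supplementary Materials below.

## 2. Kernel Correlation under a Common Scale Factor

Primes on random variables denote independent copies. For a function $f$ on $\mathbb R$, write
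$$\hat f(\xi)=\int f(u)e^{-i\xi u}du,\qquad |f|_\beta^2=\frac1{2\pi}\int|\xi|^{2\beta}|\hat f(\xi)|^2d\xi .$$
The constants $\beta,B>0$ are fixed.

### 2.1 Model and kernels

Let $X=(X_1,\ldots,X_p)^\top$ have coordinates in $\{-1,1\}$ with mean zero, and let
$$Y=e^UZ,\qquad Z\sim N(0,I_m)\text{ independent of }(X,U).\tag{2.1}$$
Put $V=e^{2U}$.

**Assumption 1.** The density $q$ of $U$ is fixed, bounded, continuous and positive on $\mathbb R$, and $Ee^{a|U|}<\infty$ for every $a>0$.

A lognormal scale satisfies this assumption. Define $\eta_j(u)=E(X_j\mid U=u)$ and $f_j=q\eta_j$, so that $U$ has density $q\pm f_j$ given $X_j=\pm1$. The active set is $\mathcal G=\{j:f_j\ne0\}$. Let
$$\mathcal F(\rho)=\Big\{f:\ |f|\le q,\ \int f=0,\ \|f\|_2\ge\rho,\ |f|_\beta\le B\Big\}.$$
Let $\mathcal P(\rho)$ consist of the laws (2.1) with $|\mathcal G|=s$ and $f_j\in\mathcal F(\rho)$ for all $j\in\mathcal G$. The predictors may depend on each other arbitrarily.

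The class $\mathcal K_m$ of translation-invariant kernels consists of all
$$k(y,y')=c-(y-y')^\top Q(y-y')+\int\{\cos w^\top(y-y')-1\}\Lambda(dw),\tag{2.2}$$
where $Q$ is positive semidefinite and $\Lambda$ is a nonnegative measure with $\int\min(1,\|w\|^2)\Lambda(dw)<\infty$. By Bochner's theorem, it contains every continuous positive definite kernel depending only on $y-y'$. It also contains the distance kernel $-\|y-y'\|$. Kernel correlation ignores additive terms $a(y)+a(y')$, so the linear kernel is covered too, as are all composites of these kernels.

Let $\bar k$ be $k$ centered in both arguments under the law of $Y$. Define
$$S_k=\{E\bar k(Y,Y')^2\}^{1/2},\qquad D_k(a)=E\{a(U)a(U')\bar k(Y,Y')\}.$$
Up to additive terms, every kernel on $\{-1,1\}$ that separates the two points is a positive multiple of $xx'$. The choice of predictor kernel is therefore immaterial, and the marginal utility of Shi et al. (2023) is
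$$R_j=R_k(f_j)=D_k(\eta_j)/S_k,$$
with the convention $0/0=0$.

### 2.2 The largest available kernel correlation

For a bounded function $a$, put $\mathcal L_a(t)=E\{a(U)e^{-tV}\}$.

**Proposition 1.** *Under Assumption 1, if $k\in\mathcal K_m$ and $Ea(U)=0$, then*
$$D_k(a)=\int\mathcal L_a(\|w\|^2/2)^2\Lambda(dw).$$

Thus every such kernel sees a scale effect only through its Laplace transform, however many responses there are.

**Theorem 1.** *Under Assumption 1, for each $\epsilon\in(0,1)$ and all sufficiently small $\rho$, the following hold.*

*(1) There is one $f\in\mathcal F(\rho)$ such that*
$$\sup_{m\ge1}\ \sup_{k\in\mathcal K_m}R_k(f)\le\exp\{-(1-\epsilon)\tfrac\pi2(B/\rho)^{1/\beta}\}.$$

*(2) For every $m$ and every $f\in\mathcal F(\rho)$, the distance kernel satisfies*
$$R_k(f)\ge\exp\{-(1+\epsilon)\tfrac\pi2(B/\rho)^{1/\beta}\}.$$

**Remark 1.** In part (1) the kernel may be chosen with knowledge of $f$. Hence, for kernels in $\mathcal K_m$, the condition $\min_{j\in\mathcal G}R_j\ge2cn^{-\tau}$ of Shi et al. (2023) can hold throughout $\mathcal P(\rho)$ only if $\rho\ge\{1-o(1)\}B\{\pi/(2\tau\log n)\}^\beta$. Their partial kernel correlation equals $R_j$ when the confounder is independent of $(X,Y)$, so Theorem 1 limits that coefficient as well.

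## 3. Sure Screening Boundaries

Given $n$ independent observations, let $Y_i\in\mathbb R^m$ be the $i$th response vector and $x_j\in\{-1,1\}^n$ the observed values of $X_j$. Put $k_{ii'}=k(Y_i,Y_{i'})$. For $i\ne i'$, the U-centered matrix of Székely and Rizzo (2014) is
$$\tilde k_{ii'}=k_{ii'}-\frac{k_{i\cdot}+k_{i'\cdot}}{n-2}+\frac{k_{\cdot\cdot}}{(n-1)(n-2)},$$
where dots denote sums of off-diagonal entries. Define
$$T_k(x)=\frac{\sum_{i\ne i'}\tilde k_{ii'}x_ix_{i'}}{n(n-3)},\qquad \widehat S_k^2=\frac{\sum_{i\ne i'}\tilde k_{ii'}^2}{n(n-3)},\qquad \widehat R_j=\frac{T_k(x_j)}{\widehat S_k\hat\sigma(x_j)}.$$
Here $\hat\sigma(x)$ is $\widehat S$ computed from the matrix $(x_ix_{i'})$. KC-SIS returns the set $\widehat{\mathcal G}$ of the $L$ indices with the largest $\widehat R_j$, breaking ties at random. All of $m,p,L,s,\rho$ and the kernel may vary with $n$.

**Assumption 2.** With $\ell=\log(p/L)$, we have $\ell\to\infty$, $\ell\le n^{1-a_0}$ for a constant $a_0>0$, and $1\le s\le\min(L/2,\ell)$.

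Let
$$\Psi_m(\omega)=\int_0^\omega\arctan(x/m)\,dx\quad(m\ge1),\qquad \Psi_0(\omega)=\pi\omega/2 .$$
Define $\omega_{n,m}$ by $\Psi_m(\omega_{n,m})=\log(n/\ell)$, and put $\rho_{n,m}=B\omega_{n,m}^{-\beta}$. In particular,
$$\rho_{n,0}=B\Big\{\frac{\pi}{2\log(n/\ell)}\Big\}^\beta .$$

### 3.1 Screening with translation-invariant kernels

Put $d_\alpha(y,y')=m^{-1}\sum_{h=1}^m|y_h-y_h'|^\alpha$. The lower bound needs just one of the next two assumptions.

**Assumption 3.** The kernel $k\in\mathcal K_m$ is nonrandom, $S_k>0$, and $S_k/\widehat S_k=O_P(1)$.

**Assumption 4.** We have $m/\log n\to\infty$, and
$$k(y,y')=\hat c\,y^\top y'+\sum_{\alpha=1}^2\int_{(0,\infty)}\{e^{-td_\alpha(y,y')}-1\}\widehat\Pi_\alpha(dt).$$
The number $\hat c\ge0$ and the nonnegative measures $\widehat\Pi_\alpha$ are arbitrary measurable functions of $Y_1,\ldots,Y_n$, subject to $\int\min(t,1)\widehat\Pi_\alpha(dt)<\infty$.

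**Remark 2.** The last condition in Assumption 3 holds whenever $E\bar k^4=o(nS_k^4)$, because $\widehat S_k^2$ is unbiased with variance $O(E\bar k^4/n)$. It excludes kernels whose variance comes from pairs too rare to appear in the sample. Assumption 4 needs no such condition. It covers Gaussian, Laplacian, linear and distance kernels, all bandwidths computed from the responses, and the trace-weighted composites of these kernels suggested by Shi et al. (2023).

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and fix $\epsilon\in(0,1)$.*

*(1) If $\rho\ge(1+\epsilon)\rho_{n,0}$, then for any sequence $m$, KC-SIS with the distance kernel satisfies*
$$\inf_{P\in\mathcal P(\rho)}P(\mathcal G\subseteq\widehat{\mathcal G})\to1.\tag{3.1}$$

*(2) If $\rho\le(1-\epsilon)\rho_{n,0}$, there are laws $P_n\in\mathcal P(\rho)$ such that, for every kernel sequence satisfying Assumption 3 or Assumption 4,*
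$$P_n(\mathcal G\subseteq\widehat{\mathcal G})\le(1-c_*)^s+o(1),\tag{3.2}$$
*where $c_*>0$ is an absolute constant.*

**Remark 3.** Below the boundary, sure screening already fails for $s=1$, and its probability tends to zero if $s\to\infty$. Under $P_n$ the inactive predictors are independent of everything else. The failure is therefore not caused by correlation between active and inactive predictors.

### 3.2 Screening with a single Gaussian kernel

**Theorem 3.** *Suppose Assumptions 1 and 2 hold and $m\ge n^a$ for some $a>0$. Let $k=\exp(-\hat t\,d_2)$, where $\hat t>0$ is a function of the responses and $\hat t-t_n=O_P(n^{-a})$ for some nonrandom $t_n>0$. Then for every sequence $\rho\to0$, there are laws $P_n\in\mathcal P(\rho)$ satisfying (3.2). This applies to every nonrandom bandwidth and to the median bandwidth.*

### 3.3 Kernel choice and the minimax boundary

The loss can be removed by giving up translation invariance. Consider the log-norm kernel
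$$k_\omega(y,y')=\exp\{-\omega^2(\log\|y\|-\log\|y'\|)^2/2\}.$$

**Theorem 4.** *Suppose Assumptions 1 and 2 hold, and fix $\epsilon\in(0,1)$.*

*(1) If $s=1$ and $\rho\le(1-\epsilon)\rho_{n,m}$, then every procedure returning at most $L$ indices has $\inf_{P\in\mathcal P(\rho)}P(\mathcal G\subseteq\widehat{\mathcal G})\to0$.*

*(2) If $m=n^{o(1)}$ and $\rho\ge(1+\epsilon)\rho_{n,m}$, then KC-SIS with $k_\omega$ and $\omega=\omega_{n,m}$ satisfies (3.1).*

*(3) For any $m$, let $\omega=\min\{(n/\ell)^{2/(4\beta+1)},m^{1/2}\}$. If $\rho\omega^\beta\to\infty$, then KC-SIS with $k_\omega$ satisfies (3.1).*

**Remark 4.** Since $\Psi_m(\omega)=m\Psi_1(\omega/m)$,
$$\frac{\rho_{n,0}}{\rho_{n,m}}=\Big\{\frac{\pi\Psi_1^{-1}(x)}{2x}\Big\}^\beta,\qquad x=\frac{\log(n/\ell)}m .$$
As $x$ increases from $0$ to $\infty$, this ratio decreases strictly from $\infty$ to $1$. The two boundaries therefore agree asymptotically if and only if $m=o(\log n)$, and they have the same order if and only if $m=O(\log n)$. In particular, for $s=1$, $\rho_{n,0}$ is the minimax boundary of the problem with a single response. For $m\ge(n/\ell)^{4/(4\beta+1)}$, part (3) gives the polynomial rate $(\ell/n)^{2\beta/(4\beta+1)}$.

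## 4. Concluding Remarks

In the common-scale model, tuning and combining translation-invariant kernels within the classes of Theorem 2 cannot improve on distance correlation, even in the constant. When $m/\log n\to\infty$, a kernel on the log norm improves the rate without any other change to KC-SIS.

These are worst-case statements, and they do not conflict with the good performance that Shi et al. (2023) report for monotone scale effects. They are proved for Gaussian errors and balanced binary predictors. Theorem 1 covers every kernel in $\mathcal K_m$, but Theorem 2 makes no claim outside Assumptions 3 and 4. In particular, it does not cover kernels tuned on the observed predictors.

## Supplementary Materials

Constants $c,C>0$ do not depend on $n$, $m$, $\omega$ or the kernel. We write $\operatorname{av}$ for the average over ordered pairs $i\ne i'$. For a function $a$, $T_k(a)$ is evaluated at the vector $a_i=a(U_i)$.

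### S1. Conditions for success and failure

For any symmetric kernel, the U-centered inner product is an unbiased U-statistic of order four (Song et al., 2012; Székely and Rizzo, 2014). Thus $E\widehat S_k^2=S_k^2$ for nonrandom $k$, and
$$T_k(a)=\text{the average of }k_{i_1i_2}(a_{i_1}-a_{i_3})(a_{i_2}-a_{i_4})\text{ over distinct }i_1,\ldots,i_4.\tag{S.1}$$
Averaging over $i_3,i_4$ first gives
$$T_k(a)=\operatorname{av}\big[k_{ii'}\{(a_i-\bar a)(a_{i'}-\bar a)+O(\|a\|_\infty^2/n)\}\big].\tag{S.2}$$

For a sign vector $x$, (S.1) shows that $\hat\sigma(x)^2$ is the average of $(1-x_{i_1}x_{i_3})(1-x_{i_2}x_{i_4})$. This average equals $(1-\bar x^2)^2+O(1/n)$. Hence $\hat\sigma(x)\le2$ always, and $\hat\sigma(x)\ge1/2$ if $|\bar x|\le1/2$ and $n$ is large. By the Cauchy–Schwarz inequality, $T_k(x)>0$ implies $\widehat S_k\hat\sigma(x)>0$.

We use two facts about a polynomial $W$ of degree at most two in independent signs (O'Donnell, 2014, Theorems 9.23 and 10.21). If the signs are symmetric and $W\neq0$, then $P(|W|\ge t\|W\|_2)\le e^{-t/e}$ for $t\ge2e$. If their means lie in $[-1/2,1/2]$, then $\|W\|_4\le6\|W\|_2$.

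In Lemmas 1 and 2, $k$ is any nonrandom kernel for which $\bar k$ is positive semidefinite and $E\bar k(Y,Y)<\infty$.

**Lemma 1.** *Let $(a_i,Y_i)$ be i.i.d. with $|a_i|\le\delta$ and $Ea_i=0$, and put $D=Ea_1a_2\bar k_{12}$. Then $ET_k(a)=D$ and*
$$\operatorname{var}T_k(a)\le C(\delta^2DS_k/n+\delta^4S_k^2/n^2).$$
*Consequently $|T_k(a)-D|\le D/2+O_P(\delta^2S_k/n)$.*

*Proof.* Write $\bar k(y,y')=\langle\psi(y),\psi(y')\rangle$, $\mu=Ea_1\psi(Y_1)$ and $\Sigma=E\psi(Y)\otimes\psi(Y)$. Then $D=\|\mu\|^2$ and $\|\Sigma\|_{\rm HS}=S_k$.

Replace $k$ by $\bar k$ in (S.1). The summand has mean $D$ and second moment at most $16\delta^4S_k^2$. Its conditional mean given the third or fourth observation is $D$. Given the first or second, it is $a_i\langle\psi(Y_i),\mu\rangle$, whose second moment is at most $\delta^2\langle\mu,\Sigma\mu\rangle\le\delta^2DS_k$. Hoeffding's variance formula gives the bound. The last claim follows from $xy\le(x^2+y^2)/2$. ∎

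**Lemma 2.** *Under Assumption 2, let $K\to\infty$. Then $P(\mathcal G\subseteq\widehat{\mathcal G})\to1$ uniformly over laws with $\min_{j\in\mathcal G}R_j\ge K\ell/n$.*

*Proof.* By Lemma 1 and Chebyshev's inequality, $T_k(x_j)\ge D_k(\eta_j)/2$ for all active $j$, except with probability $Cs/(K\ell)\to0$. By Markov's inequality, $\widehat S_k\le K^{1/2}S_k$ except with probability $1/K$. On these events every active $\widehat R_j$ is at least $K^{1/2}\ell/(4n)$.

For inactive $j$, the vector $x_j$ consists of symmetric signs independent of the responses. Given the responses, $T_k(x_j)$ has $L^2$ norm at most $C\widehat S_k/n$. Therefore
$$P\{\widehat R_j\ge K^{1/2}\ell/(4n)\}\le e^{-cK^{1/2}\ell}+2e^{-n/8}=o(L/p).$$
By Markov's inequality, fewer than $L/2$ inactive predictors reach this level, with probability tending to one. Since $s\le L/2$, the result follows. ∎

The lower bounds compare a scale effect with the reference function
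$$g(u)=\exp(-e^{2u})-Ee^{-V}.$$
It satisfies $|g|\le1$ and $Eg(U)=0$. Moreover, for every $\zeta>0$,
$$\mathcal L_g(t)=\tfrac12E(e^{-V}-e^{-V'})(e^{-tV}-e^{-tV'})\ge c_\zeta\min(t,1)e^{-\zeta t},\qquad t\ge0.\tag{S.3}$$
To see this, restrict the nonnegative integrand to $\{V\le\zeta,\ V'\ge2\zeta\}$.

Let $P_f$ be the law under which the predictors are conditionally independent given $U$, with $f_1=\cdots=f_s=f$ and all other $f_j=0$. Write $\eta=f/q$.

**Lemma 3.** *Suppose Assumption 2 holds, $\|\eta\|_\infty\le1/4$, and the kernel depends on the data only through the responses. If*
$$T_k(\eta)\le o_P(1)\{\ell\,T_k(g)^++\widehat S_k\}/n,\tag{S.4}$$
*then $P_f$ satisfies (3.2).*

*Proof.* Condition on all $(U_i,Y_i)$. If $\widehat S_k=0$, all predictors tie, and the success probability is at most $L/p\to0$. Assume now that $\widehat S_k>0$.

For $a\in[-1/4,1/4]^n$, let $Q_a$ be the law of independent signs with means $a_i$. Under $Q_a$, $T_k(x)$ has mean $T_k(a)$. Its component of degree two alone has variance at least $\widehat S_k^2/n^2$.

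For $W=\pm\{T_k(x)-T_k(a)\}$, the bound $\|W\|_4\le6\|W\|_2$ and Hölder's inequality give $EW^+\ge\|W\|_2/72$. The Paley–Zygmund inequality then yields, with $c_0=144^{-2}$,
$$Q_a\{T_k(x)\ge T_k(a)+c_0\widehat S_k/n\}\ge c_0,\qquad Q_a\{T_k(x)\le T_k(a)\}\ge c_0.\tag{S.5}$$

Put $\Delta=\ell T_k(g)^+/(2n)+c_0\widehat S_k/n$. Take $a_i=\{\ell/(2n)\}^{1/2}g(U_i)$ if $T_k(g)>0$, and $a=0$ otherwise. By (S.5) and the Cauchy–Schwarz inequality,
$$Q_0\{T_k(x)\ge\Delta\}\ge c_0^2\Big/\prod_i(1+a_i^2)\ge c_0^2e^{-\ell/2}.$$
The inactive vectors are independent with law $Q_0$, and $(p-s)e^{-\ell/2}/L\to\infty$. So, with probability tending to one, at least $L$ of them have $\widehat R_j\ge\Delta/(2\widehat S_k)$.

By (S.4), $T_k(\eta)<\Delta/4$ outside an event of vanishing probability. By (S.5) and Hoeffding's inequality, each active vector satisfies both $T_k(x_j)\le T_k(\eta)$ and $\hat\sigma(x_j)\ge1/2$ with conditional probability at least $c_0/2$. Such a predictor has $\widehat R_j<\Delta/(2\widehat S_k)$ and is discarded. The active vectors are conditionally independent, which gives (3.2) with $c_*=c_0/2$. ∎

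### S2. The least favorable scale effect

**Lemma 4.** *Fix $\tau\in(0,1/3)$. There are constants $A,C$ and, for all large $\omega$, smooth functions $F_\omega$ supported in $[-A,A]$ such that*
$$\int F_\omega=\int F_\omega(u)e^{2u}du=0,\quad\|F_\omega\|_2=1,\quad\|F_\omega\|_\infty\le C,\quad|F_\omega|_\beta\le\{1+o(1)\}\omega^\beta .$$
*If $\rho$ is below a sufficiently small constant, then $\eta=\rho F_\omega/q$ satisfies $\|\eta\|_\infty\le C\rho$ and*
$$|\mathcal L_\eta(t)|\le e^{-(1-2\tau)\pi\omega/4}\min\{\mathcal L_g(t),t^2\}\qquad(t\ge0),\tag{S.6}$$
$$\sup_y|E\{\eta(U)\mid Y=y\}|^2\le e^{-(1-3\tau)\Psi_m(\omega)}\qquad(m\ge1).\tag{S.7}$$

*Proof. Step 1: construction.* Fix a nonzero smooth real function $b$ supported in $[-1,1]$. Put $\varphi_\omega(z)=(\tau\omega/\pi)^{1/2}e^{-\tau\omega z^2}$ and $b_\omega=b*\varphi_\omega$, which is entire. Let $A=3+\tau^{-1/2}$. Let $\chi$ be smooth, supported in $[-A,A]$, and equal to one on $[-A+1,A-1]$. Define
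$$F=\omega^{-2}(\partial^2+2\partial)\{\chi(u)b_\omega(u)\sin\omega u\},\qquad F_\omega=F/\|F\|_2 .$$
Integration by parts gives the two vanishing integrals.

As $\omega\to\infty$, $\chi b_\omega\to b$ uniformly together with each derivative. Hence $\omega^{-r}\|F^{(r)}\|_2\to\|b\|_2/\sqrt2$ for every integer $r\ge0$, and $\|F_\omega\|_\infty\le C$. For $r\ge\beta$, Hölder's inequality gives $|F_\omega|_\beta\le\|F_\omega^{(r)}\|_2^{\beta/r}=\{1+o(1)\}\omega^\beta$. Since $q$ is bounded below on $[-A,A]$, we also have $\|\eta\|_\infty\le C\rho$.

*Step 2: a contour bound.* Put $G(z)=\omega^{-2}(\partial^2+2\partial)\{b_\omega(z)e^{i\omega z}\}$. Derivatives of $b_\omega$ can be placed on $b$. So, for $0\le v\le\pi/4$,
$$|G(u+iv)|\le Ce^{-(1-\tau)\omega v}\int_{-1}^1\varphi_\omega(u-x)dx .$$
The integral is at most one, and at most $e^{-\omega}$ when $|u|\ge A-2$. For $A'\in[A-2,A-1]$, we have $F=\operatorname{Im}G$ on $[-A',A']$ and $|F|\le Ce^{-\omega}$ elsewhere.

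Let $H$ be entire and real on $\mathbb R$. Apply Cauchy's theorem to $GH$ on the rectangle with base $[-A',A']$ and height $v$, and average over $A'\in[A-2,A-1]$. On the vertical sides $|G|\le Ce^{-\omega}$. Therefore
$$\Big|\int F_\omega H\Big|\le Ce^{-(1-\tau)\omega v}\max_{0\le v'\le v}\int_{-A}^A|H(u+iv')|du.\tag{S.8}$$

*Step 3: proof of (S.6).* Take $v=\pi/4$ and $H(z)=\exp(-te^{2z})-1+te^{2z}$. Since $\operatorname{Re}e^{2z}\ge0$ on the rectangle, $|H|\le Ct^2$ there. Hence $|\mathcal L_\eta(t)|\le C\rho t^2e^{-(1-\tau)\pi\omega/4}$.

We also have $|\mathcal L_\eta(t)|\le C\rho t^2e^{-\zeta_0t}$ with $\zeta_0=e^{-2A}$. This follows from the preceding bound when $t\le1$ and from the support of $F_\omega$ when $t>1$. A weighted geometric mean of the two bounds gives
$$|\mathcal L_\eta(t)|\le C\rho\,e^{-(1-\tau)^2\pi\omega/4}\,t^2e^{-\tau\zeta_0t}.$$
Now use (S.3) with $\zeta=\tau\zeta_0/2$, and take $\rho$ small.

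*Step 4: proof of (S.7).* Let $H(z)=\exp(-mz-\|y\|^2e^{-2z}/2)$, so that $E\{\eta(U)\mid Y=y\}=\rho\int F_\omega H/\int qH$. For $0\le v'<\pi/4$,
$$|H(u+iv')|=(\cos2v')^{-m/2}H(u-\tfrac12\log\cos2v').$$
Put $v_*=\frac12\arctan(\omega/m)$ and $v=(1-\tau)v_*$. For $v'\le v$, the shift in the argument of $H$ is bounded by a constant depending only on $\tau$. Since $q$ is bounded below on compact sets, (S.8) gives
$$|E\{\eta(U)\mid Y=y\}|^2\le C\rho^2\exp\{2\tau\omega v-(2\omega v+m\log\cos2v)\}.$$
The concave function $x\mapsto2\omega x+m\log\cos2x$ vanishes at zero and equals $\Psi_m(\omega)$ at $v_*$. Its value at $v$ is therefore at least $(1-\tau)\Psi_m(\omega)$. Concavity of the arctangent gives $\omega v_*\le\Psi_m(\omega)$. These two bounds prove (S.7). ∎

### S3. Proofs of Proposition 1 and Theorem 1

Given $(U,U')$, $Y-Y'$ is $N\{0,(V+V')I_m\}$. By (2.2),
$$E\{k(Y,Y')\mid U,U'\}=c-(V+V')\operatorname{tr}Q+\int\{e^{-\|w\|^2(V+V')/2}-1\}\Lambda(dw).$$
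Multiply by $a(U)a(U')$ and take expectations. Additive terms vanish because $Ea(U)=0$, and Fubini's theorem gives Proposition 1.

For $\eta$ as in Lemma 4, Proposition 1 and (S.6) imply
$$D_k(\eta)\le e^{-(1-2\tau)\pi\omega/2}D_k(g)\quad\text{for all }m\text{ and all }k\in\mathcal K_m.\tag{S.9}$$
Also $D_k(g)\le S_k$. With $\omega=(1-\tau)(B/\rho)^{1/\beta}$, we have $\rho F_\omega\in\mathcal F(\rho)$ for small $\rho$. Taking $\tau$ small proves Theorem 1(1).

For part (2), normalize the distance kernel as $k=-\|y-y'\|/E\|Z\|$. Since $E\|Z\|\ge(2m/\pi)^{1/2}$, we have $S_k^2\le Ek^2\le\pi EV$. Also $E(k\mid U,U')=-(V+V')^{1/2}$, so
$$D_k(\eta)=\frac1{2\sqrt\pi}\int_0^\infty\mathcal L_\eta(t)^2t^{-3/2}dt .$$

The function $h(x)=\mathcal L_\eta(e^{-2x})$ lies in $L^1\cap L^2$, because $|\mathcal L_\eta(t)|\le C\min(t,1/t)$. Its derivative is the convolution of $f$ with $2e^{-2x}\exp(-e^{-2x})$, whose Fourier transform is $\Gamma(1+i\xi/2)$. Plancherel's theorem and the identity $|\Gamma(1+ix)|^2=\pi x/\sinh\pi x$ give
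$$I:=\int_0^\infty\mathcal L_\eta(t)^2\frac{dt}t=\int\frac{|\hat f(\xi)|^2}{2\xi\sinh(\pi\xi/2)}d\xi .$$
Restrict the last integral to $|\xi|\le\omega=(1+\tau)(B/\rho)^{1/\beta}$. This yields
$$I\ge c\,\omega^{-1}e^{-\pi\omega/2}(\rho^2-B^2\omega^{-2\beta})\ge c_\tau\rho^2\omega^{-1}e^{-\pi\omega/2}.$$

For every $a>0$, $\int\mathcal L_\eta(t)^2t^{a-1}dt\le\Gamma(a)EV^{-a}<\infty$. Hölder's inequality therefore gives $D_k(\eta)\ge c_aI^{1+1/(2a)}$. Take $a$ large and $\tau$ small. For small $\rho$, the powers of $\rho$ are absorbed in the exponent. ∎

### S4. Kernels tuned on the responses

For $\alpha\in\{1,2\}$ and $d=d_\alpha$, define
$$\kappa_t=\begin{cases}e^{-td},&t>1,\\ (e^{-td}-1)/t,&0<t\le1,\ \alpha=1,\\ (e^{-td}-1+td)/t^2,&0<t\le1,\ \alpha=2.\end{cases}$$
We suppress $\alpha$ in the notation. On each of $(0,1]$ and $(1,\infty)$,
$$|\kappa_t|+|\partial_t\kappa_t|\le C(1+d^3),\tag{S.10}$$
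and all moments of $d(Y,Y')$ are bounded uniformly in $m$. Put
$$\mu_t(y)=E\{\eta(U)\kappa_t(y,Y)\},\qquad D_t=E\{\eta(U)\mu_t(Y)\}.$$

**Lemma 5.** *Suppose Assumptions 1, 2 and 4 hold. Let $\eta$ be supported in a fixed compact set, with $E\eta(U)=0$ and $\delta=\|\eta\|_\infty\to0$. Suppose that, with probability tending to one, each $\widehat\Pi_\alpha$ is carried by a nonrandom set $J_\alpha$, which may vary with $n$. Suppose also that, for some $a_1\in(0,1)$ and all $t\in J_\alpha$ with $t\le\log^2n$,*
$$\sup_y\mu_t(y)^2+|D_t|\le\epsilon_n^2:=Cn^{-a_1}\ell/n.\tag{S.11}$$
*Then (S.4) holds.*

*Proof.* Put $M_t=\operatorname{av}|\kappa_t(Y_i,Y_{i'})|$ and $\bar d_{ii'}=(V_i+V_{i'})^{\alpha/2}E|N(0,1)|^\alpha$. The ratio $d(Y_i,Y_{i'})/\bar d_{ii'}$ is independent of $(U_i,U_{i'})$. It is an average of $m$ i.i.d. subexponential variables with mean one, so it leaves $[1/2,2]$ with probability at most $2e^{-cm}$. Since $m/\log n\to\infty$, the event $\mathcal E$ that all these ratios lie in $[1/2,2]$ has probability tending to one.

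For any fixed $x>0$, a positive fraction of the $V_i$ lie in $[x,2x]$, with probability tending to one. Also $|\kappa_t|\ge d^\alpha e^{-d}/2$ for $t\le1$. Taking $x$ small shows that, for each $\zeta>0$, with probability tending to one,
$$M_t\ge c_\zeta e^{-\zeta t}\quad\text{for all }t>0.\tag{S.12}$$

*Step 1: with probability tending to one, $T_{\kappa_t}(g)\ge cM_t$ for all $t>0$.*

Choose $x>0$ such that $g(U)$ is bounded below by a positive constant on $\{V\le x\}$. Since $\bar g\to0$ in probability, pairs with $V_i,V_{i'}\le x$ have weight at least $c$ in (S.2). On $\mathcal E$, all other pairs have $\kappa_t\le e^{-c't}$ for $t>1$. Thus $T_{\kappa_t}(g)\ge cM_t-Ce^{-c't}$. By (S.12), the claim holds for $t$ above a constant $t_1$.

For $t\le t_1$, (S.10) shows that $M_t\le C$ with probability tending to one. It also shows that $T_{\kappa_t}(g)$ has variance $O(1/n)$ and is piecewise Lipschitz in $t$ with constant $O_P(1)$. Hence $T_{\kappa_t}(g)$ is uniformly within $o_P(1)$ of its mean. As $m\to\infty$, this mean converges uniformly to the same expression with $d$ replaced by $\bar d$.

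For $\alpha=2$ the limit is $\mathcal L_g(t)^2/\min(t,1)^2$. For $\alpha=1$, put $t'=(2/\pi)^{1/2}t$. Writing $e^{-t'\sqrt v}$ as the Laplace transform of a Lévy density shows that the limit is
$$\frac{t'}{2\sqrt\pi\min(t,1)}\int_0^\infty\mathcal L_g(x)^2x^{-3/2}e^{-t'^2/(4x)}dx .$$
By (S.3), both limits are bounded away from zero on $(0,t_1]$.

*Step 2: $\sup_{t\in J_\alpha}|T_{\kappa_t}(\eta)|/M_t=o_P(\ell/n)$.*

In this step write $\eta_i=\eta(U_i)$, and put
$$W_1(t)=\operatorname{av}\{\kappa_t(Y_i,Y_{i'})\eta_i\},\qquad W_2(t)=\operatorname{av}\{\kappa_t(Y_i,Y_{i'})\eta_i\eta_{i'}\}.$$
Since $\bar\eta=O_P(\delta n^{-1/2})$, (S.2) gives, uniformly in $t$,
$$T_{\kappa_t}(\eta)=W_2(t)-2\bar\eta W_1(t)+O_P(\delta^2/n)M_t .$$
By (S.12), it suffices to find $\zeta>0$ such that
$$\sup_{t\in J_\alpha}e^{\zeta t}|W_\nu(t)|=o_P\{(\ell/n)^{\nu/2}\},\qquad\nu=1,2.\tag{S.13}$$

The support condition gives a constant $c_1>0$ with $\bar d_{ii'}\ge2c_1$ whenever $\eta_i\ne0$. Put $t_*=(4/c_1)\log n$, and choose $\zeta\le c_1/2$ so that $e^{\zeta t_*}\le n^{a_1/4}$. For $t>t_*$, on $\mathcal E$ we have $e^{\zeta t}|W_\nu(t)|\le e^{-c_1t/2}\le n^{-2}$.

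For $t\le t_*$, use the Hoeffding decompositions
$$W_1=E\mu_t(Y)+W_1^\circ,\qquad W_2=D_t+\frac2n\sum_i\{\eta_i\mu_t(Y_i)-D_t\}+W_2^\circ,$$
where $W_1^\circ$ is centered and $W_2^\circ$ is degenerate. On $J_\alpha$, the two means are at most $\epsilon_n$ and $\epsilon_n^2$ in absolute value.

The linear term has summands bounded by $2\epsilon_n$ on $J_\alpha$. It is piecewise Lipschitz in $t$ with constant $O_P(1)$. Hoeffding's inequality on an $n^{-2}$-net therefore bounds its supremum over $J_\alpha\cap(0,t_*]$ by $O_P\{\epsilon_n(\log n/n)^{1/2}+n^{-2}\}$. Even after multiplication by $n^{a_1/4}$, the means and the linear term have the order required in (S.13).

For the remainders, split according to whether $d\ge c_1$. For $t\le t_*$ and large $n$,
$$E\big[\eta(U)^2\{\kappa_t^2+(\partial_t\kappa_t)^2\}(Y,Y')\big]\le C\delta^2(e^{-2c_1t}+e^{-cm})\le C\delta^2e^{-2c_1t}.$$
Hence $W_\nu^\circ$ and $\partial_tW_\nu^\circ$ have $L^2$ norms at most $C\delta n^{-\nu/2}e^{-c_1t}$. On each of $(0,1]$ and $(1,t_*]$, apply $\sup|h|\le\int(|h|+|h'|)$ to $h(t)=e^{\zeta t}W_\nu^\circ(t)$, and take expectations. This gives $\sup_{t\le t_*}e^{\zeta t}|W_\nu^\circ(t)|=O_P(\delta n^{-\nu/2})$ and proves (S.13).

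*Step 3: mixtures.*

Up to additive terms, $k=\lambda k_0+k_1$. Here $\lambda\ge0$, $k_0=y^\top y'/\sqrt m$, and $k_1$ is a nonnegative mixture of the $\kappa_t$ over $t$ and $\alpha$. Let $M$ be the same mixture of the $M_t$. Steps 1 and 2 are uniform in $t$, so with probability tending to one,
$$T_{k_1}(g)\ge cM,\qquad|T_{k_1}(\eta)|\le o_P(\ell/n)M .$$
Since $D_{k_0}(g)=D_{k_0}(\eta)=0$ and $S_{k_0}=EV$, Lemma 1 gives $T_{k_0}(g)=O_P(1/n)$ and $T_{k_0}(\eta)=o_P(1/n)$.

The kernel $k_0$ is centered, with $E|k_0|\ge c$ and $Ek_0^2\le C$. U-centering changes each of its entries by $O(n^{-1/2})$ in $L^2$. Thus $\operatorname{av}|\tilde k_0|\ge c$ with probability tending to one. Also $\operatorname{av}|\tilde k_1|\le CM$ and $\operatorname{av}|\tilde k|\le\widehat S_k$. The triangle inequality gives $\lambda\le C(\widehat S_k+M)$.

It follows that $T_k(g)\ge cM-O_P(1/n)(\widehat S_k+M)$, and so $M\le CT_k(g)^++O_P(1/n)\widehat S_k$. Finally,
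$$T_k(\eta)\le o_P(\ell/n)M+o_P(1/n)(\widehat S_k+M).$$
Substituting the bound on $M$ proves (S.4). ∎

Each $\kappa_t$ has the form (2.2), except possibly for the sign of the quadratic term. Let $\Lambda_t$ be its measure. If $E\eta(U)=E\{\eta(U)V\}=0$, the constant and quadratic terms contribute nothing to $\mu_t$. The calculation used for Proposition 1 then gives
$$\mu_t(y)=\int\cos(w^\top y)\mathcal L_\eta(\|w\|^2/2)\Lambda_t(dw),\qquad D_t=\int\mathcal L_\eta(\|w\|^2/2)^2\Lambda_t(dw).\tag{S.14}$$

### S5. Proofs of Theorems 2 and 3

The classes $\mathcal P(\rho)$ are nested. We may therefore assume equality in conditions of the form $\rho\ge(1+\epsilon)\rho_{n,m}$ or $\rho\le(1-\epsilon)\rho_{n,m}$.

*Proof of Theorem 2.* For part (1), Theorem 1(2) gives $\min_{j\in\mathcal G}R_j\ge(\ell/n)^{1-c}$ for some $c>0$. Lemma 2 applies.

For part (2), choose $\epsilon',\tau>0$ such that
$$(1-\epsilon)(1+\epsilon')^\beta<1,\qquad(1-3\tau)(1+\epsilon')>1.\tag{S.15}$$
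Let $\omega=(1+\epsilon')\omega_{n,0}$, $f=\rho F_\omega$ and $P_n=P_f$. By Lemma 4, $f\in\mathcal F(\rho)$ for large $n$, and $\|\eta\|_\infty\to0$. By Assumption 2, for some $a_1\in(0,1)$,
$$e^{-(1-2\tau)\pi\omega/2}\le n^{-a_1}\ell/n.\tag{S.16}$$

Under Assumption 3, Lemma 1 gives
$$T_k(\eta)\le2D_k(\eta)+o_P(S_k/n),\qquad D_k(g)\le2T_k(g)+O_P(S_k/n).$$
Together with (S.9), (S.16) and $S_k/\widehat S_k=O_P(1)$, these inequalities prove (S.4).

Under Assumption 4, we check that $\int\min(\|w\|^4,1)\Lambda_t(dw)\le C$ for all $t$.

- If $t>1$, then $\Lambda_t$ is a probability measure.
- If $t\le1$ and $\alpha=2$, then $\Lambda_t$ is $t^{-2}$ times the law $N(0,2tI_m/m)$. Hence $\int\|w\|^4\Lambda_t(dw)\le12$.
- If $t\le1$ and $\alpha=1$, then $\int(1-e^{-\|w\|^2/2})\Lambda_t(dw)=-E\kappa_t(Z,0)\le1$.

Now (S.6), (S.14) and (S.16) imply (S.11) with $J_1=J_2=(0,\infty)$, and Lemma 5 gives (S.4). In both cases Lemma 3 completes the proof. ∎

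*Proof of Theorem 3.* Fix an integer $r>4/a$ and a nonzero smooth function $b$ supported in $[1,2]$. Put $\lambda=1/(1+t_n)$ and
$$\phi=\{\lambda\partial-(1-\lambda)\}^rb'',\qquad F(u)=2e^{2u}\phi(e^{2u}),\qquad f=\rho F/\|F\|_2 .$$
Integration by parts gives
$$\int F(u)\exp(-xe^{2u})du=x^2\{\lambda x-(1-\lambda)\}^r\int b(v)e^{-xv}dv .$$
In particular, $F\ne0$ for every $\lambda\in[0,1]$. By compactness, $\|F\|_2$ is bounded below, while $\|F\|_\infty$ and $|F|_\beta$ are bounded above. The display also gives
$$E\eta(U)=E\{\eta(U)V\}=0,\qquad|\mathcal L_\eta(x)|\le Cx^2|x-t_n|^r .$$
Thus $f\in\mathcal F(\rho)$ for large $n$, and $\|\eta\|_\infty\to0$.

Take $J_1=\emptyset$ and $J_2=\{t>0:|t-t_n|\le n^{-a/2}\}$. Put $W=\|Z\|^2/m$, so that $E|W-1|^{2r}\le Cm^{-r}$. For $t\in J_2$ with $t\le\log^2n$, (S.14) gives
$$|D_t|\le\sup_y|\mu_t(y)|\le\frac{E|\mathcal L_\eta(tW)|}{\min(t,1)^2}\le C(\log n)^{4+2r}n^{-ar/2}=o(n^{-2}).$$
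So (S.11) holds, and Lemmas 5 and 3 prove (3.2).

It remains to treat the median bandwidth, for which $1/\hat t$ is the sample median of the $d_2(Y_i,Y_{i'})$. These have the law of $(V+V')W$ with independent factors. Uniformly in $m$, this law has its median in a compact subset of $(0,\infty)$, and a density bounded below near that median. At each point, the empirical distribution function is a U-statistic with variance $O(1/n)$. Including the diagonal changes it by at most $1/n$. The sample median is therefore within $O_P(n^{-1/2})$ of the population median. The hypothesis on $\hat t$ holds after replacing $a$ by $\min(a,1/2)$. ∎

### S6. Proof of Theorem 4

For part (1), take $\epsilon',\tau$ as in (S.15), $\omega=(1+\epsilon')\omega_{n,m}$ and $f=\rho F_\omega$. Since $\omega\ge\omega_{n,0}\to\infty$, Lemma 4 gives $f\in\mathcal F(\rho)$ for large $n$. Convexity gives $\Psi_m(\omega)\ge(1+\epsilon')\log(n/\ell)$. By (S.7), the function $\eta^*(y)=E\{\eta(U)\mid Y=y\}$ satisfies $n\|\eta^*\|_\infty^2=o(\ell)$.

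Let $P^{(0)}$ be the law of the data when all predictors are independent symmetric signs, independent of $Y$. Any procedure has an index $j$ with $P^{(0)}(j\in\widehat{\mathcal G})\le L/p=e^{-\ell}$. Let $P^{(j)}$ give this predictor the effect $f$ and leave the others independent. The likelihood ratio of the observed data is $\prod_i\{1+x_{ij}\eta^*(Y_i)\}$. Its second moment under $P^{(0)}$ is at most $e^{o(\ell)}$. By the Cauchy–Schwarz inequality,
$$P^{(j)}(j\in\widehat{\mathcal G})\le e^{-\ell/2+o(\ell)}\to0 .$$

For parts (2) and (3), write $\log\|Y\|=U+\log\|Z\|$, and let $\phi_m$ be the characteristic function of $\log\|Z\|$. The product formula for the gamma function gives
$$|\phi_m(\xi)|^2=\Big|\frac{\Gamma\{(m+i\xi)/2\}}{\Gamma(m/2)}\Big|^2=\prod_{h\ge0}\Big\{1+\frac{\xi^2}{(m+2h)^2}\Big\}^{-1}\ge\frac{e^{-\Psi_m(|\xi|)}}{1+\xi^2/m^2}.$$
The last step compares the sum of logarithms over $h\ge1$ with $\frac12\int_m^\infty\log(1+\xi^2/x^2)dx=\Psi_m(|\xi|)$.

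For $k=k_\omega$, boundedness of $q$ gives $S_k^2\le Ek^2\le C/\omega$. Also
$$D_k(\eta)=\frac1{\sqrt{2\pi}\,\omega}\int e^{-\xi^2/(2\omega^2)}|\hat f(\xi)|^2|\phi_m(\xi)|^2d\xi .$$
Restricting the integral to $|\xi|\le\omega'$, where $\omega'\le\omega$, shows that every $f\in\mathcal F(\rho)$ satisfies
$$R_k(f)\ge\frac{c\,e^{-\Psi_m(\omega')}}{\omega^{1/2}(1+\omega^2/m^2)}\,(\rho^2-B^2\omega'^{-2\beta}).\tag{S.17}$$

In part (2), $\omega=\omega_{n,m}=n^{o(1)}$, because $\Psi_m(\omega)\ge c\min(\omega,\omega^2/m)$. Choose $\omega'=(1-\epsilon'')\omega$ with $\epsilon''>0$ and $(1+\epsilon)(1-\epsilon'')^\beta>1$. By convexity, $\Psi_m(\omega')\le(1-\epsilon'')\log(n/\ell)$. Then (S.17) gives $R_k(f)\ge n^{-o(1)}(\ell/n)^{1-\epsilon''}$, so $nR_k(f)/\ell\to\infty$ uniformly in $f$.

In part (3), take $\omega'=\omega$. Then $\Psi_m(\omega)\le\omega^2/(2m)\le1/2$, and (S.17) gives $nR_k(f)/\ell\ge c(\rho\omega^\beta)^2\to\infty$. In both cases Lemma 2 completes the proof. ∎
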